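# Hexagonal Grids Are the Worst Case for Tours Through Three Quarters of the Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how long a shortest tour through k of n given points in the unit Euclidean square can be. Let s = (4/3)^{1/4}/√n ≈ 1.075/√n be the spacing of a hexagonal grid with n points per unit area. A conjecture going back to Fejes Tóth says that any n points have a tour of length (1 + o(1))ns. We prove the corresponding statement for every k with 2 ≤ k ≤ 3n/4: some k of the points have a tour of length at most ks + 12. On the hexagonal grid no such tour is shorter than ks. The result follows from the construction of a random tour that visits each point with probability at least 3/4 and has expected length at most (3/4)ns + 8.

For tours through all the points we obtain a sharp bound in terms of the minimum distance. Points in the unit square at mutual distances at least δ have a tour of length at most 2/(√3 δ) + O(1), and the hexagonal grid attains this. The conjecture itself, with k = n and no separation hypothesis, is not settled here.

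## INTRODUCTION

Suppose that an adversary places n points in the unit square, and that a salesman must visit k of them, of his own choosing, and return to his start. We ask how far he can be forced to travel. The natural choice for the adversary is the hexagonal grid (the triangular lattice) of spacing

  s = (4/3)^{1/4}/√n,

on which every step costs at least s.

The case k = n is classical. Fejes Tóth [6] gave the lower bound 1.075√n, and the conjecture that it is asymptotically sharp is usually attributed to him. Verblunsky [15] and Few [8] obtained upper bounds by cutting the square into strips, Few's being √(2n) + O(1). Supowit, Plaisted and Reingold [13], [14] showed that their strip heuristic has worst case cost √(2n) + O(1). They also gave an O(n log n) heuristic whose worst case constant equals that of the optimal tour, leaving the value of this constant open. Karloff [9] lowered the upper bound to 1.392√n + O(1), the best published bound we know. Steele and Snyder [12] proved that the worst case length divided by √n converges. A recent account is in [3].

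For general k, taking k consecutive points of Karloff's tour gives 1.392k/√n + O(1). We know of no earlier determination of the constant when k is a fixed positive fraction of n.

There are two reasons to study general k. First, it is the worst case form of the k-TSP, in which the salesman has a quota to meet. Second, it links the conjecture to circle packing. The assertion that two of the points lie within (1 + o(1))s of each other is Thue's theorem on the densest packing of equal circles. Thus Thue's theorem and Fejes Tóth's conjecture are the cases k = 2 and k = n of one statement: some path through k of the points has average step at most (1 + o(1))s.

We treat two versions of the problem.

In the first, the points are arbitrary and 2 ≤ k ≤ 3n/4. We show that the worst case tour length lies between ks and ks + 12, and we prove the statement about paths throughout this range. The strips are laid over a tiling of the square that gives each point a cell of suitable size, possibly far from the point itself. The expected cost then does not depend on the points at all, and the problem becomes an isoperimetric inequality for convex polygons.

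In the second, all the points must be visited, and they are at mutual distances at least δ. We show that the worst case length is 2/(√3 δ) + O(1). Since N such points need a tour of length at least Nδ, this also strengthens Thue's theorem.

Several ingredients come from earlier work.

- Joining the sites of the Voronoi cells crossed by a line is due to Dobkin, Friedman and Supowit [4]. The mean length of such paths was computed by Baccelli, Tchoumatchenko and Zuyev [2] and by Edelsbrunner and Nikitenko [5]. Lemma 4 is a form of that computation for power diagrams in a square.
- Power diagrams with cells of prescribed area are studied by Aurenhammer, Hoffmann and Aronov [1]. Adjusting weights monotonically, as in Lemma 3, is the method of Oliker and Prussner [10].
- Averaging an inequality for polygons over a tiling is the method of Fejes Tóth [7].

## TOURS THROUGH THREE QUARTERS OF THE POINTS

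A tour through two points traverses the segment between them twice, and a tour through fewer points has length 0.

Let the points be p₁, …, pₙ. For now we assume *general position*: the points are interior to the square, no three are collinear, and no two have the same abscissa or the same ordinate.

Put

  a = 3√3/2,  w = 8/π.

Here a is the area of a regular hexagon of perimeter 6. Rescale the unit square to a square Q of side L, where L² = na. The distance s then becomes √3.

For a compact convex set C, let b(θ) be its width in direction θ. Define its *truncated perimeter* by

  G(C) = ∫₀^π min{b(θ), w} dθ,

with G(∅) = 0. The function G is monotone under inclusion. It is also continuous in the Hausdorff metric on nonempty sets.

Given real weights ω₁, …, ωₙ, the *power cell* of pᵢ is

  Cᵢ = {z ∈ Q : |z − pᵢ|² − ωᵢ ≤ |z − pⱼ|² − ωⱼ for all j}.

The condition for j ≠ i defines a half-plane with outward normal pⱼ − pᵢ. The cells with nonempty interior are convex polygons that tile Q. A cell need not contain its own point.

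### The Power Diagram Algorithm

1. Choose weights for which G(Cᵢ) ≥ 6 for every i.
2. Draw parallel lines at spacing w, with uniformly random direction and offset.
3. For each line meeting Q, form the path through the points whose cells it crosses, in the order of crossing. Extend the path perpendicularly from its first point to the side of Q where the line enters. Extend it likewise from its last point to the side where the line leaves.
4. Join the paths along the boundary of Q, and shortcut to a tour of the points visited.

We use this procedure to prove that short tours exist, and make no claim about its running time. The main task is to show that step 1 is possible. We begin with a form of Wirtinger's inequality. Write

  τ(x) = tan x − x,  B(u) = ∫ (u′² − u²).

**Lemma 1:** Let u be a Lipschitz function on ℝ/πℤ that vanishes outside an open set of measure at most 2x, where 0 < x < π/2. Then B(u) ≥ (∫u)² / (2τ(x)).

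**Proof:** Suppose first that the open set is the interval (−x, x). Its length is less than π, so by Wirtinger's inequality B is positive semidefinite on functions vanishing at its ends.

The function z(θ) = cos θ / cos x − 1 vanishes at the ends, satisfies z″ + z = −1, and has integral 2τ(x) over the interval. For the bilinear form associated with B, integration by parts gives B(u, z) = ∫u and B(z, z) = 2τ(x). The Cauchy–Schwarz inequality gives the claim.

In general, let the components of the open set have lengths 2xⱼ. Applying the first case to each component, and then Cauchy–Schwarz, gives

  B(u) ≥ (∫u)² / (2 Σ τ(xⱼ)).

Since τ is convex and increasing with τ(0) = 0, we have Σ τ(xⱼ) ≤ τ(x). QED Lemma 1

The next lemma is the isoperimetric inequality we need. The regular hexagon of perimeter 6 attains it.

**Lemma 2:** If C is a convex m-gon with G(C) ≤ 6, then area(C) ≤ a(30 + m)/36.

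**Proof:** Let A be the area of C and P its perimeter, and put tₘ = m tan(π/m). We use three classical facts [7], [11]:

  P = ∫₀^π b,  A ≤ P²/(4tₘ),  4A ≤ ∫₀^π (b² − b′²).

The first is Cauchy's formula, and the second is the isoperimetric inequality for m-gons. In the third, the integral is the area of the difference body C − C, whose support function is b. That area is at least 4A by the Brunn–Minkowski inequality.

*Case 1: b ≤ w everywhere.* Then P = G(C) ≤ 6, so A ≤ 9/tₘ. The following table finishes this case. Its last column uses tₘ > π.

| m | 3 | 4 | 5 | 6 | 7 | 8 | 9 | ≥ 10 |
|---|---|---|---|---|---|---|---|---|
| 9/tₘ is at most | 1.733 | 2.250 | 2.478 | a | 2.6699 | 2.716 | 2.748 | 2.865 |
| a(30 + m)/36 is at least | 2.381 | 2.453 | 2.525 | a | 2.6702 | 2.742 | 2.814 | 2.886 |

*Case 2: b > w somewhere.* Let u = max{b − w, 0} and v = max{w − b, 0}, as functions on ℝ/πℤ. Since πw = 8, their integrals are

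  X = ∫u = P − G(C),  Y = ∫v = 8 − G(C) ≥ 2.

Let the set where u > 0 have measure 2φ. Neither u nor v is identically zero, so 0 < φ < π/2. The set where v > 0 has measure at most 2ψ, where ψ = π/2 − φ.

The function 1 − x cot x is a power series in x² with zero constant term and all other coefficients positive. It equals 1 at π/2, so it is at most (2x/π)² on (0, π/2). Since tan φ tan ψ = 1,

  τ(φ)τ(ψ) = (1 − φ cot φ)(1 − ψ cot ψ) ≤ (4φψ/π²)² ≤ 1/16.

By Lemma 1 and the inequality of the arithmetic and geometric means,

  B(u) + B(v) ≥ X²/(2τ(φ)) + Y²/(2τ(ψ)) ≥ X²/(2τ(φ)) + 32τ(φ) ≥ 8X.

Now b = w + u − v, where uv = 0 everywhere and u′v′ = 0 almost everywhere. Hence

  4A ≤ πw² + 2w(X − Y) − B(u) − B(v) ≤ 4w − (8 − 2w)X.

We therefore have two bounds:

  A ≤ 2.547 − 0.72X,  A ≤ (6 + X)²/(4tₘ).

For m ≥ 6 the first bound suffices, since a > 2.598.

For m = 3, 4, 5 take the thresholds X₀ = 0.5, 0.2, 0.05 respectively. Use the first bound if X ≥ X₀ and the second otherwise. This gives A ≤ 2.187, 2.403, 2.519 respectively, and each value is below the corresponding entry in the last row of the table. QED Lemma 2

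**Lemma 3:** There are weights for which G(Cᵢ) ≥ 6 for all i.

**Proof:** The result follows from two claims.

*Claim 1: For any weights, some cell has G(Cᵢ) > 6.*

Let N ≤ n cells have nonempty interior, and let them have M corners in all. Their angles sum to (M − 2N)π.

The corners meeting at any one point have angles summing to 2π, π or π/2. In the first case there are at least three of them, and in the second at least two. So their mean angle is at most 2π/3, and it is smaller at the corners of Q. Thus (M − 2N)π < 2πM/3, that is, M < 6N.

If every cell had G ≤ 6, then Lemma 2 would give

  na = area(Q) ≤ a(30N + M)/36 < Na,

which is impossible. QED Claim 1

*Claim 2: G(Cᵢ) is a continuous function of the weights.*

The cell Cᵢ is defined by linear inequalities with fixed normals, whose right sides depend affinely on the weights. Hence the weights for which it is nonempty form a closed set. On that set Cᵢ varies continuously in the Hausdorff metric, by the usual error bound for linear inequalities.

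If Cᵢ has an interior point, it stays nonempty under small changes of the weights. It remains to check that G(Cᵢ) = 0 when Cᵢ has no interior point.

If Cᵢ were a segment of positive length, two constraints with opposite normals would be tight along it. They cannot both be sides of Q. So either three of the points would be collinear, or two would share a coordinate, contrary to general position. Thus Cᵢ is a point or is empty. QED Claim 2

Let Ω be the set of nonnegative weight vectors such that G(Cᵢ) ≤ 6 whenever ωᵢ > 0. It contains the zero vector, and it is closed by Claim 2.

It is also bounded. For ω ∈ Ω, Claim 1 gives an index i with ωᵢ = 0 and Cᵢ nonempty. Taking z ∈ Cᵢ, we get ωⱼ ≤ |z − pⱼ|² ≤ 2L² for all j.

Choose ω ∈ Ω with Σ ωᵢ as large as possible. If G(Cᵢ) < 6 for some i, increase ωᵢ slightly. Then G(Cᵢ) stays below 6, and the other cells can only shrink. The new vector is in Ω, contradicting the choice of ω. QED Lemma 3

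We turn to the cost of the paths.

**Lemma 4:** Each point lies on a path of step 3 with probability at least 3/4. The expected total length of the paths is exactly (3/4)n√3.

**Proof:** With probability one, no line passes through a corner of a cell. Given the normal direction θ, some line crosses Cᵢ with probability min{b(θ)/w, 1}. Averaging over θ gives G(Cᵢ)/(πw) ≥ 6/8.

Assign a cost c(f) to each side f of the tiling. If f separates Cᵢ from Cⱼ, let c(f) = |pᵢ − pⱼ|. If f is a side of Cᵢ lying on a side of Q, let c(f) be the distance from pᵢ to that side of Q.

Each crossing of f contributes c(f) to the length of the paths. The expected number of crossings is 2|f|/(πw) = |f|/4. So the expected length is (1/4) Σ c(f)|f|.

Put the origin at the center of Q. For each cell Cᵢ, with outward unit normals ν_f, we have

  Σ_f |f| (pᵢ · ν_f) = 0.

Add these equations over the cells.

- A side between Cᵢ and Cⱼ has normal (pⱼ − pᵢ)/|pⱼ − pᵢ| out of Cᵢ. Its two terms total −c(f)|f|.
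- A side on the boundary of Q contributes (L/2 − c(f))|f|.

The boundary has length 4L, so Σ c(f)|f| = 2L². The expected length is therefore L²/2 = na/2 = (3/4)n√3. QED Lemma 4

**Lemma 5:** Let F be a connected union of finitely many segments, of total length λ. Suppose finitely many paths, of total length Λ, have all their ends on F. Then any finite set of points on the paths has a tour of length at most Λ + 2λ.

**Proof:** Regard F as a graph, subdivided at the ends of the paths, and add each path as one edge. Pair up the vertices of odd degree, and join each pair by a route in F. Duplicate the edges of F that are used by an odd number of routes.

The resulting multigraph is connected, has even degrees, and has length at most Λ + 2λ. Shortcut an Eulerian circuit. QED Lemma 5

We now return to the unit square, where the expected length in Lemma 4 is (3/4)ns.

**Theorem 1:** For any n points in the unit square there is a random tour, through a random subset of them, that visits each point with probability at least 3/4 and has expected length at most (3/4)ns + 8.

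**Proof:** For points in general position, apply Lemmas 3 and 4, and then Lemma 5 with F the boundary of the square.

Any other configuration is a limit of configurations in general position. A random tour is a distribution on the finite set of cyclic sequences of distinct indices. Pass to a convergent subsequence of these distributions. Both inequalities hold in the limit. QED Theorem 1

### Visiting Exactly k Points

Theorem 1 controls only averages, and the short outcomes might be those that visit few points. We get around this by using two outcomes in different parts of the square.

**Theorem 2:** Let 2 ≤ k ≤ 3n/4. Among any n points in the unit square there are k that have a tour of length at most ks + 12.

**Proof:** By continuity we may assume general position.

Step 3 has finitely many possible outcomes. Each is a system of paths that visits some number N of the points and has some total length Λ. By Lemma 4, E[N] ≥ 3n/4 and E[Λ] = (3/4)ns. Mixing in the empty system with a suitable probability gives a distribution with E[N] = k and E[Λ] ≤ ks.

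Consider the lower boundary of the convex hull of the pairs (N, Λ). It yields two systems S₁, S₂ and a number t ∈ [0, 1] such that N₁ ≤ N₂ and

  (1 − t)N₁ + tN₂ = k,  (1 − t)Λ₁ + tΛ₂ ≤ ks.

If N₁ = N₂, apply Lemma 5 to the shorter system.

Otherwise let D = N₂ − N₁. Let d(x) be the number of points to the left of abscissa x visited by S₂, minus the corresponding number for S₁. The abscissas are distinct, so d goes from 0 to D in steps of ±1. We can therefore choose

  0 = x₀ < x₁ < … < x_D = 1,

none of them the abscissa of a point, with d(xⱼ) = j. In each of the D resulting vertical slabs, S₂ visits exactly one more point than S₁.

Order the slabs cyclically, and choose uniformly at random a block of k − N₁ = tD consecutive slabs. Keep the parts of S₂ inside the block and the parts of S₁ outside it. The kept paths visit exactly k points.

Each slab is in the block with probability t, so the expected kept length is (1 − t)Λ₁ + tΛ₂. Fix a block for which the kept length is at most ks.

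The kept paths end on the boundary of the square or on one of at most two vertical unit segments. Apply Lemma 5 with λ ≤ 6. QED Theorem 2

The hexagonal grid shows that these bounds are tight up to the additive constants. A uniformly random translate of the grid of spacing s has, on average, 2/(√3 s²) = n points in the unit square. So some translate has at least n. On n of these points, every tour through k ≥ 2 of them has length at least ks.

The additive constant matters only when k is small. For paths it can be spread over the steps.

**Corollary:** Uniformly for 2 ≤ k ≤ 3n/4, the worst case length of a shortest path through k of n points in the unit square is (k − 1)s(1 + O(1/√n)).

**Proof:** Let K = ⌊3n/4⌋, and take the tour through K points given by Theorem 2. Some k − 1 consecutive edges have total length at most (k − 1)(s + 12/K). The hexagonal grid gives the lower bound (k − 1)s. QED Corollary

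## TOURS THROUGH ALL THE POINTS OF A SEPARATED SET

We now require the tour to visit every point, and we bound its length in terms of the minimum distance δ. We may assume δ ≤ 1, since otherwise there are only O(1) points. Rescale so that the square is [0, L]², where now L = 1/δ, and all distances are at least 1. Put

  h = 5/4,  κ = 2/√3.

### The Strip Algorithm

This is the strip method of [8] and [13], with the width chosen according to the minimum distance.

1. Add auxiliary points (−1, j) and (L + 1, j) for all integers j with −1 ≤ j ≤ L + 1. All distances are still at least 1.
2. Cut the plane into horizontal strips of height h, with a uniformly random offset.
3. In each nonempty strip, join the points in order of abscissa, breaking ties by a fixed order.
4. Link consecutive paths alternately at their right and left ends, close the tour, and shortcut the auxiliary points.

Every nonempty strip contains auxiliary points on both sides, and the nonempty strips are consecutive. So step 4 adds only O(L) to the length.

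To analyze step 3, we slide a strip upward and watch the points enter and leave it. Each event involves a point and its two neighbors on the path. The next lemma concerns the triangle they form.

**Lemma 6:** Let x₁, x₂ ≥ 0 and 0 ≤ y₁, y₂ ≤ h. Put x₃ = x₁ + x₂ and y₃ = |y₁ − y₂|, and suppose that ℓᵢ = √(xᵢ² + yᵢ²) ≥ 1 for i = 1, 2, 3. Let

  f₁ = 1 − y₁/h,  f₂ = 1 − y₂/h,  f₃ = 1 − f₁ − f₂,  Δ = x₁y₂ + x₂y₁.

Then Σ fᵢxᵢ = Δ/h and Σ fᵢℓᵢ ≤ κΔ.

**Proof:** The identity follows by expansion. Write Φ = Σ fᵢℓᵢ. The triangle with vertices (0, 0), (−x₁, y₁), (x₂, y₂) has sides ℓ₁, ℓ₂, ℓ₃ and area Δ/2.

*Case 1: f₃ ≤ 0,* that is, y₁ + y₂ ≤ 5/4.

For i = 1, 2 write (xᵢ, yᵢ) = ℓᵢ(cos β, sin β), and let t = tan(β/2) ∈ [0, 1]. Then ℓᵢ − xᵢ = t yᵢ and yᵢ ≥ 2t/(1 + t²). Hence

  t fᵢ ≤ t − 8t²/(5(1 + t²)) = 1/5 − (1 − t)(5t² − 4t + 1)/(5(1 + t²)) ≤ 1/5.

Since f₃(ℓ₃ − x₃) ≤ 0, we obtain

  Φ = Δ/h + Σ fᵢ(ℓᵢ − xᵢ) ≤ 0.8Δ + (y₁ + y₂)/5.

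Assume by symmetry that y₁ ≥ y₂. If y₁ ≤ 0.8, then x₁, x₂ ≥ 0.6. If y₁ > 0.8, then y₂ < 0.45, so x₂ > 0.893, and also y₁ > 0.64(y₁ + y₂).

In either event Δ ≥ 0.57(y₁ + y₂). As 0.57(κ − 0.8) > 0.2, it follows that Φ ≤ κΔ.

*Case 2: f₃ > 0.*

Now all fᵢ are nonnegative. Fix y₁ and y₂. The function Φ − κΔ is convex in (x₁, x₂). It is nonincreasing in x₁, because f₁ + f₃ = y₂/h ≤ κy₂, and likewise in x₂.

The admissible pairs (x₁, x₂) form the polyhedron

  xᵢ ≥ √(max{0, 1 − yᵢ²}),  i = 1, 2, 3.

It therefore suffices to treat its vertices, where two of the three constraints are tight.

If constraint i is tight, then either ℓᵢ = 1, or xᵢ = 0 and yᵢ > 1. We cannot have x₃ = 0, since that would force y₁, y₂ ∈ [1, h] and ℓ₃ ≤ 1/4. Up to symmetry, two possibilities remain.

*Case 2.1: two of the ℓᵢ equal 1.*

Let ℓ be the remaining length and f its coefficient, so that Φ = 1 + f(ℓ − 1). We claim that

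  f ≤ 0.3(3 − ℓ²).

If ℓ = ℓ₃, the parallelogram law gives y₁ + y₂ ≤ √(4 − ℓ²) ≤ 1 + (3 − ℓ²)/2. So f ≤ 1 − 0.4ℓ².

If ℓ = ℓ₂, the law of cosines gives y₁y₂ − x₁x₂ = ℓ²/2. Since y₁ ≤ 1, we get y₂ ≥ ℓ²/2, and again f ≤ 1 − 0.4ℓ². The case ℓ = ℓ₁ is symmetric.

The claim follows because ℓ ≥ 1. In particular ℓ² ≤ 3.

For this isosceles triangle, Δ ≤ 1 and (κΔ)² = 1 + (ℓ² − 1)(3 − ℓ²)/3. Therefore

  κΔ − 1 = (ℓ − 1)(ℓ + 1)(3 − ℓ²)/(3(1 + κΔ)) ≥ 0.3(ℓ − 1)(3 − ℓ²) ≥ Φ − 1.

*Case 2.2: x₁ = 0, y₁ > 1, and one of ℓ₂, ℓ₃ equals 1.*

Write y = y₁. Put η = y₂ if ℓ₂ = 1, and η = y − y₂ otherwise. Then Δ = y√(1 − η²).

Let ℓ be the other of the two lengths ℓ₂, ℓ₃. It satisfies ℓ² = 1 + y(y − 2η), and we have −1/4 ≤ η ≤ y/2. Its coefficient is at most 0.8(η + 1/4), and f₁ ≤ 1/5.

Using ℓ − 1 ≤ y(y − 2η)/2 and dividing by y, we see that it suffices to prove

  0.8/y + 0.2 + 0.4(η + 1/4)(y − 2η) ≤ κ√(1 − η²).

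For 1 ≤ y ≤ 5/4, the derivative of the left side with respect to y is at most −0.512 + 0.35 < 0. So we may take y = max{1, 2η}.

If 1/2 ≤ η ≤ 5/8, the left side is 0.4/η + 0.2, which is convex in η. The right side is concave. At η = 1/2 both equal 1, and at η = 5/8 they are 0.84 and more than 0.90.

If −1/4 ≤ η ≤ 1/2, then

  κ√(1 − η²) − 1 ≥ (1 − 4η²)/(3(1 + κ)) ≥ 0.15(1 + 2η)(1 − 2η) ≥ 0.4(η + 1/4)(1 − 2η),

which is the required inequality for y = 1. QED Lemma 6

**Theorem 3:** Any set of points in the unit square at mutual distances at least δ has a tour of length at most 2/(√3 δ) + O(1), where the implied constant is absolute.

**Proof:** Work in the rescaled square, with the auxiliary points added. Let γ(t) be the path of step 3 for the strip of heights [t − h/2, t + h/2]. Define the *excess* of an edge e as

  σ(e) = |e| − κh·x(e),

where x(e) is its horizontal extent. The excess of a path is the sum over its edges. We show that ∫ σ(γ(t)) dt ≤ O(L).

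As t increases, points enter and leave γ(t). Process simultaneous events one at a time. An edge e that is created at time t₋ and destroyed at time t₊ contributes

  σ(e)(t₊ − μ) + σ(e)(μ − t₋)

to the integral, where μ is the height of its midpoint. Charge the first term to the event that destroys e, and the second to the event that creates it.

Suppose a point q leaves while it has two neighbors on the path. They are q + (−x₁, y₁) and q + (x₂, y₂), with coordinates as in Lemma 6. Two edges are destroyed and one is created. The total charge is

  (h/2) Σ fᵢ(ℓᵢ − κh xᵢ) = (h/2)(Σ fᵢℓᵢ − κΔ) ≤ 0.

If q enters between two neighbors, reflection in a horizontal line gives the same expression.

An original point always has two neighbors when it enters or leaves. Indeed, since h > 1, the interior of the strip then contains an auxiliary point on each side.

So the remaining events belong to auxiliary points, and there are O(L) of them. Each involves at most one edge. Its excess is at most h, and is multiplied by a factor in [0, h/2]. This proves the bound on the integral.

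The horizontal extent of γ(t) is at most L + 2, and γ(t) is empty outside an interval of length L + O(1). Hence

  ∫ length(γ(t)) dt ≤ κhL² + O(L).

The expected total length of the paths in step 3 is this integral divided by h. So some offset gives a tour of length at most κL² + O(L). Scaling back by δ = 1/L completes the proof. QED Theorem 3

The hexagonal grid is again extremal. For δ ≤ 1, some translate of the grid of spacing δ has at least 2/(√3 δ²) points in the unit square. Every tour through them has length at least 2/(√3 δ).

## SUMMARY

Table 1 gives the worst case bounds for the unit square, with lower order terms dropped. The number 1.075 stands for (4/3)^{1/4}, and 1.155 for 2/√3.

| Problem | Lower bound from the hexagonal grid | Upper bound | Source |
|---|---|---|---|
| Random tour visiting each of n points with probability at least 3/4 (expected length) | (3/4)·1.075√n | the same | Theorem 1 |
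| Tour through k of n points, 2 ≤ k ≤ 3n/4 | 1.075k/√n | the same, plus 12 | Theorem 2 |
| Path through k of n points, 2 ≤ k ≤ 3n/4 | 1.075(k − 1)/√n | the same | Corollary |
| Tour through all points, distances at least δ | 1.155/δ | the same | Theorem 3 |
| Tour through all of n arbitrary points | 1.075√n | 1.392√n | [9] |

*Table 1. Worst case lengths in the unit Euclidean square.*

We have not determined the worst case for 3n/4 < k ≤ n. The fraction 3/4 is 6/(πw), so proving Lemma 2 for a smaller w would raise it. This alone cannot take it past 3/π ≈ 0.955, because for w < 2 a slightly enlarged regular hexagon violates the lemma. Reaching k = n will require a further idea.
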